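# The Exact Breakdown Point of the Trimmed Marginal Likelihood with Free Length-Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The ν-trimmed marginal likelihood makes Gaussian process regression robust by choosing the hyper-parameters together with a subset of $m=\lceil(1-\nu)n\rceil$ observations. It is known to reject up to $\nu n$ gross outliers if the length-scales are confined to a compact set. We ask what happens when they are learned freely, and determine the finite-sample breakdown point exactly for almost every data set. The answer is a lattice point count. For the squared exponential covariance function in fixed dimension $d$, the breakdown point tends to $\min\{\nu,(1-\nu)/2\}$. This limit never exceeds $1/3$, and equals $1/4$ at $\nu=1/2$. It remains valid up to $d\sim\log_4 n$. Beyond that threshold the best attainable breakdown point falls along an explicit curve, and it vanishes when $d/\log n\to\infty$. In contrast, Matérn covariance functions attain $1/2$ in fixed dimension. We also find the exact power at which the maximum bias grows as a lower bound on the noise variance is relaxed.

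## 1 INTRODUCTION

A basic measure of robustness is the number of observations that must be corrupted before an estimate can become arbitrarily wrong. For trimming methods, one hopes to control this number directly through the trimming ratio ν.

Andrade and Takeda [2023] introduced such a method for Gaussian process (GP) regression. They maximize the marginal likelihood jointly over the hyper-parameters and over subsets of size $m=\lceil(1-\nu)n\rceil$. They prove that up to $n-m$ diverging responses are eventually discarded, and suggest $\nu=1/2$ as a conservative starting value. In their result the signal and noise variances are free, but the length-scales lie in a compact set. However, large length-scales are useful, since they are how a GP switches off irrelevant covariates. We therefore ask: *what is the breakdown point if the length-scales are free as well?*

To see why the answer changes, consider the squared exponential covariance function in one dimension. For signal variance η and a large length-scale parameter $l$, the kernel matrix of $m$ points has eigenvalues of orders $\eta,\eta/l,\dots,\eta/l^{m-1}$. Suppose that the responses lie on a polynomial of degree $D$, and take $\eta=l^D$ with negligible noise. The data-fit term stays bounded, while the log-determinant is about $m(D-\frac{m-1}{2})\log l$. Hence the likelihood diverges if $D<(m-1)/2$. But any $D$ inliers lie on arbitrarily large polynomials of degree $D$, so about $m/2$ outliers can complete a winning subset.

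In Section 3 we prove that, for a generic data set in any dimension, such polynomial configurations determine the breakdown point exactly. Section 4 evaluates the resulting formula and finds a phase transition at $d\sim\log_4 n$. Section 5 examines possible safeguards. All proofs are in the supplementary material.

## 2 RELATED WORK

The closest result is Proposition 1 of Andrade and Takeda [2023], described above. Our results are consistent with it, and quantify what its compactness assumption provides. Later, Ament et al. [2024] obtained approximation guarantees for a related selection method, with the remaining hyper-parameters held fixed.

**Breakdown of Trimmed Estimators** We use the replacement breakdown point of Donoho and Huber [1983], with contamination of the responses. Least trimmed squares with $p$ coefficients tolerates $\min\{n-m,m-p\}$ outliers [Rousseeuw and Leroy, 2005]. Müller and Neykov [2003] give bounds of this form for parametric trimmed likelihoods, by comparing every subset with a clean one. We use the same comparison. The difficulty for a GP is to identify what replaces $p$.

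**The Flat Limit** Smooth kernel interpolants approach polynomials as the length-scale diverges [Driscoll and Fornberg, 2002]. The orders of the eigenvalues along a ray of length-scales are known [Schaback, 2005, Barthelmé and Usevich, 2021], as are the limits of GP predictions [Barthelmé et al., 2023]. Our Lemma 1 is a version of the eigenvalue estimates that is uniform over all length-scale vectors.

It is also known that special data make GP likelihood estimation degenerate. See Xu and Stein [2017] for monomials and Karvonen and Oates [2023] for constants. Recently, Pramanick and Karvonen [2026] proved lower bounds for estimated length-scales, and Scott [2026] studied likelihood maximization under finite precision, including the flat limit. Our question is how many observations must be changed to force a degenerate fit.

**Lattice Points** The sets of monomials that appear below are corner cuts [Onn and Sturmfels, 1999], and Theorem 2 is a discrete relative of the centroid inequality of Grünbaum [1960]. Its proof borrows the geometric approximation of lattice points [Barvinok and Hartigan, 2010] and an entropy argument from conditional limit theorems [Csiszár, 1984].

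## 3 SETTING AND MAIN RESULT

Let $\Omega=\{1,\dots,n\}$ index the covariates $\mathbf x_i\in\mathbb R^d$ and the clean responses $\mathbf y^0\in\mathbb R^n$, and let $2\le m\le n$. We write $\mathbb R_+=(0,\infty)$, and $\circ$ for the entrywise product. The GP has mean zero and covariance function

$$\eta\int e^{\mathrm i(\boldsymbol\epsilon\circ\mathbf z)\cdot(\mathbf x-\mathbf x')}\rho(\mathbf z)\,d\mathbf z,\qquad \boldsymbol\epsilon=(l_1^{-1/2},\dots,l_d^{-1/2}),$$

where ρ is a symmetric probability density. We treat two classes, indexed by a smoothness $s$.

- **$s=\infty$:** all moments of ρ are finite. This includes the squared exponential and rational quadratic covariance functions.
- **$s\in\mathbb R_+\setminus\mathbb N$:** $\rho(\mathbf z)$ lies between two positive multiples of $(1+\|\mathbf z\|)^{-2s-d}$. This includes the Matérn covariance functions with $s=\frac12,\frac32,\frac52$.

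The vector $\mathbf l$ ranges over a cone $\mathbb W$, which is either $\mathbb R_+^d$ (*separate* length-scales) or the ray through $(1,\dots,1)$ (*shared* length-scale). Let $\boldsymbol\theta=(\eta,\mathbf l,\sigma^2)$ with $\eta,\sigma^2\in\mathbb R_+$. For $S\subseteq\Omega$, denote the covariance matrix of $\mathbf y_S$ by $\Sigma_S=\eta K_S+\sigma^2I$. Up to a constant, $-2\log p(\mathbf y_S|X_S,\boldsymbol\theta)$ equals

$$\ell(\mathbf y_S,\boldsymbol\theta)=\mathbf y_S^T\Sigma_S^{-1}\mathbf y_S+\log|\Sigma_S|.$$

The method selects a set $\hat S$ of size $m$ that minimizes $\inf_{\boldsymbol\theta}\ell(\mathbf y_S,\boldsymbol\theta)$, where the value $-\infty$ is allowed. Define

$$R_k:=\sup\|\mathbf y_{\hat S}\|,$$

with the supremum taken over all $\mathbf y$ that differ from $\mathbf y^0$ in at most $k$ entries, and over all minimizers $\hat S$. Thus $R_k<\infty$ means that all sufficiently large outliers are rejected. The breakdown point is $\frac1n\min\{k:R_k=\infty\}$.

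A set $\mathcal A\subset\mathbb N_0^d$ is a *lower set* if it is closed under decreasing coordinates. We assume throughout:

- **(G1)** For every $U\subseteq\Omega$ and every lower set $\mathcal A$ with $|\mathcal A|=|U|$, the matrix $(\mathbf x_i^\alpha)_{i\in U,\alpha\in\mathcal A}$ is invertible.
- **(G2)** If $|S|=m$ and $\mathcal A$ is a lower set of size $m-1$, then $\mathbf y^0_S$ is not in the span of the vectors $(\mathbf x_i^\alpha)_{i\in S}$, $\alpha\in\mathcal A$.

These conditions exclude the zeros of finitely many non-zero polynomials. They hold almost surely whenever $(X,\mathbf y^0)$ has a density.

### 3.1 THE NUMBER OF TOLERATED OUTLIERS

For weights $\mathbf w\in\mathbb W$, list $\mathbb N_0^d$ as $\alpha^{(1)},\alpha^{(2)},\dots$ in order of non-decreasing $\mathbf w\cdot\alpha$, breaking ties arbitrarily. Every initial segment is a lower set. With $w_{\min}=\min_i w_i$, put

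$$a_j(\mathbf w):=\min\{\mathbf w\cdot\alpha^{(j)},\,s\,w_{\min}\},\qquad \bar a(\mathbf w):=\frac1m\sum_{j=1}^m a_j(\mathbf w),$$

and

$$\kappa:=\min_{\mathbf w\in\mathbb W}\#\{j\le m: a_j(\mathbf w)\ge\bar a(\mathbf w)\}.\tag{1}$$

Since $a_1=0<a_2$, we have $1\le\kappa\le m-1$.

**Theorem 1.** *We have $R_k<\infty$ if and only if $k\le\min\{n-m,\kappa\}$. Hence the breakdown point is exactly*

$$\frac{1+\min\{n-m,\kappa\}}{n}.$$

*Moreover, at any $\kappa+1$ prescribed indices one can place responses, all diverging in absolute value, such that every $\hat S$ contains at least one of them.*

The threshold does not depend on the data, and it depends on ρ only through $s$. The failure also persists under sufficiently small perturbations of the outliers. The next result transfers the conclusion to predictions.

**Proposition 1.** *Let $|S|=m$ and $\ell(\mathbf y_S,\boldsymbol\theta)\le C_0$. Let $\hat{\mathbf f}\in\mathbb R^n$ be the posterior mean at all covariates, given $\mathbf y_S$ and $\boldsymbol\theta$. Then*

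$$\|\mathbf y_S\|-C\le\|\hat{\mathbf f}\|\le C\|\mathbf y_S\|,$$

*where $C$ depends only on $X$, ρ and $C_0$.*

If $k\le n-m$, a clean subset is available, so the optimal value of $\ell$ is below a fixed $C_0$. In this range, $R_k$ therefore measures the maximum bias of the posterior mean, up to constants.

## 4 DEPENDENCE ON SMOOTHNESS AND DIMENSION

### 4.1 EXPLICIT CASES

**Proposition 2.**

*(a) If $s=\infty$ and $d=1$, then $\kappa=\lceil m/2\rceil$.*

*(b) If $s=\infty$, the length-scale is shared and $d$ is fixed, then $\kappa/m\to1-(\frac d{d+1})^d$ as $m\to\infty$.*

*(c) If $s<\infty$ and $p=\binom{\lfloor s\rfloor+d}{d}$, then $\kappa\ge m-p$, with equality if $(m-p)s>m\lfloor s\rfloor$.*

By (c), for large $m$ a Matérn GP has the same breakdown point as least trimmed squares with polynomials of degree $\lfloor s\rfloor$. In fixed dimension it reaches $1/2$ asymptotically. By (b), the optimum for a smooth covariance function with a shared length-scale stays below $(e-1)/(2e-1)\approx0.387$.

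### 4.2 SEPARATE LENGTH-SCALES

We now take $s=\infty$ and $\mathbb W=\mathbb R_+^d$, which covers the covariance function used by Andrade and Takeda [2023]. We write $\kappa_d(m)$ for (1). Let

$$h(q):=-\log(1-q)-\frac{q}{1-q}\log q$$

be the entropy of the geometric distribution with ratio $q$. It is increasing, with $h(0)=0$ and $h(1/2)=\log4$.

**Theorem 2.** *Let $m\to\infty$ and $d=d_m$, with $(\log m)/d\to\tau\in[0,\infty]$. Then*

$$\frac{\kappa_d(m)}{m}\to q_\tau:=h^{-1}\big(\min\{\tau,\log4\}\big).$$

For fixed $\nu\in(0,1)$, the breakdown point thus tends to $\min\{\nu,(1-\nu)q_\tau\}$. Its maximum is $q_\tau/(1+q_\tau)$, attained when ν takes that same value. Trimming more makes the method less robust. The maximum is $1/3$ for $d\le(1+o(1))\log_4n$, and it is zero if $d/\log n\to\infty$.

The effect is already large for small samples. For integer weights $\mathbf w$ and an integer $D\ge0$, let $N=\#\{\alpha:\mathbf w\cdot\alpha\le D\}$ and $\Delta=\sum_\alpha(D-\mathbf w\cdot\alpha)_+$. Then

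$$m>N+\Delta\quad\Longrightarrow\quad\kappa_d(m)\le m-N,\tag{2}$$

because $\sum_{j\le m}(a_j-D)\ge m-N-\Delta>0$ implies $\bar a>D$. Table 1 applies this bound.

*Table 1: Number of outliers that suffices for breakdown at $\nu=1/2$, for generic data of sizes used by Andrade and Takeda [2023]. The entry $1^7 2^3$ means seven weights equal to 1 and three equal to 2.*

| $n$ | $d$ | $\mathbf w$ | $D$ | $N$ | $\Delta$ | free length-scales | compact length-scales |
|---|---|---|---|---|---|---|---|
| 100 | 10 | $1^72^3$ | 2 | 39 | 9 | 12 | 51 |
| 400 | 10 | $1^72^3$ | 3 | 144 | 48 | 57 | 201 |
| 252 | 14 | $1^{13}2^1$ | 2 | 106 | 15 | 21 | 127 |
| 506 | 13 | $1^82^33^2$ | 3 | 194 | 58 | 60 | 254 |

## 5 ANALYSIS OF SAFEGUARDS

### 5.1 BOUNDS ON THE HYPER-PARAMETERS

An upper bound on just one length-scale restores the tolerance $n-m$ (see the end of Section A). Software often imposes a lower bound $\sigma\ge\sigma_0$ instead. Let $R_k(\sigma_0)$ denote $R_k$ under this constraint. For $1\le k\le m$, define

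$$\Phi_k(\mathbf w):=\sum_{j=1}^m\big(1+a_{m-k+1}(\mathbf w)-a_j(\mathbf w)\big)_+,\qquad\Phi_k:=\inf_{\mathbf w\in\mathbb W}\Phi_k(\mathbf w).$$

**Theorem 3.** *Let $1\le k\le\min\{m,n-m\}$ and $\gamma_k:=m/\Phi_k-1$. Then $R_k(\sigma_0)\le C\sigma_0^{-\gamma_k}$ for all $\sigma_0\in(0,1]$, and*

$$\lim_{\sigma_0\to0}\frac{\log R_k(\sigma_0)}{\log(1/\sigma_0)}=\gamma_k.$$

*We have $\gamma_k>0$ if and only if $k>\kappa$. For $s=\infty$ and $d=1$,*

$$\gamma_k=\frac{(2k-m-1)_+}{2(m-k)+1}.$$

So the constraint keeps the bias finite, but beyond κ outliers the bias is a power of $1/\sigma_0$. For example, take $s=\infty$, $d=1$, $\nu=1/2$ and 40% outliers. The exponent then tends to $3/2$ as $n$ grows.

### 5.2 INTEGRATING OUT THE HYPER-PARAMETERS

One may also select $\hat S$ by maximizing the integral of $p(\mathbf y_S|X_S,\boldsymbol\theta)$ against a hyper-prior.

**Proposition 3.** *Let $s=\infty$ and $\mathbb W=\mathbb R_+^d$. Suppose that $\boldsymbol\vartheta=\log\boldsymbol\theta$ has a proper prior with density at least $c\,e^{-b\|\boldsymbol\vartheta\|_1}$, where $b,c>0$. For the integrated criterion, $R_k<\infty$ if $k\le\min\{n-m,\kappa_d(m)\}$, and $R_k=\infty$ if $\frac{m+1}2+2bd<k\le m$.*

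This covers independent half-Cauchy priors. By Theorem 2, the limiting breakdown point for fixed $d$ and $b$ is again $\min\{\nu,(1-\nu)/2\}$.

## 6 CONCLUSIONS

With free length-scales, the breakdown point of the trimmed marginal likelihood depends on the smoothness and the dimension as well as on ν, and (1) determines it exactly. For the squared exponential covariance function with separate length-scales, trimming more than a third of the data cannot improve the limiting breakdown point. Matérn covariance functions avoid this restriction in fixed dimension.

These are worst-case results about the global optimum in exact arithmetic. The constants in Theorem 3 depend on the data, and we have not determined their growth with $n$. We also leave open whether local optimization methods reach the subsets constructed here.

## References

S. Ament, E. Santorella, D. Eriksson, B. Letham, M. Balandat, and E. Bakshy. Robust Gaussian processes via relevance pursuit. In *NeurIPS*, 2024.

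D. Andrade and A. Takeda. Robust Gaussian process regression with the trimmed marginal likelihood. In *UAI*, 2023.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42, 2021.

S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich. Gaussian process regression in the flat limit. *Annals of Statistics*, 51, 2023.

A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45, 2010.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.

D. L. Donoho and P. J. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 1983.

T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 43, 2002.

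B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

T. Karvonen and C. J. Oates. Maximum likelihood estimation in Gaussian process regression is ill-posed. *Journal of Machine Learning Research*, 24, 2023.

C. H. Müller and N. Neykov. Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models. *Journal of Statistical Planning and Inference*, 116, 2003.

S. Onn and B. Sturmfels. Cutting corners. *Advances in Applied Mathematics*, 23, 1999.

S. Pramanick and T. Karvonen. Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930, 2026.

P. J. Rousseeuw and A. M. Leroy. *Robust Regression and Outlier Detection*. Wiley, 2005.

R. Schaback. Multivariate interpolation by polynomials and radial basis functions. *Constructive Approximation*, 21, 2005.

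T. A. Scott. The danger of double precision: Working precision as a hidden constraint in Gaussian process maximum likelihood. arXiv:2611.33647, 2026.

W. Xu and M. L. Stein. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA Journal on Uncertainty Quantification*, 5, 2017.

# Supplementary Material

In Sections A and B, the positive constants $c,C$ may depend on $X$, $\mathbf y^0$ and ρ, but not on $\boldsymbol\theta$ or the outliers. The symbol $\asymp$ denotes two-sided bounds with such constants. For matrices it refers to their quadratic forms.

## A A UNIFORM ESTIMATE OF THE COVARIANCE MATRIX

**Lemma 1.** *Let $S\subseteq\Omega$ have size $N\ge2$, and let $\boldsymbol\theta$ be arbitrary. Put $w_i=\max\{1,\log l_i\}$, order the exponents by $\mathbf w$, and define*

$$\mathbf v_j=(\mathbf x_i^{\alpha^{(j)}})_{i\in S},\qquad\lambda_j=\max\{\eta e^{-a_j(\mathbf w)},\sigma^2\}.$$

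*Then $\Sigma_S\asymp\sum_{j\le N}\lambda_j\mathbf v_j\mathbf v_j^T$. Consequently, if $\mathbf y_S=\sum_{j\le N}c_j\mathbf v_j$, then*

$$\mathbf y_S^T\Sigma_S^{-1}\mathbf y_S\asymp\sum_{j\le N}\frac{c_j^2}{\lambda_j},\qquad\log|\Sigma_S|=\sum_{j\le N}\log\lambda_j+O(1).\tag{3}$$

*Proof.* Only finitely many matrices $(\mathbf v_1,\dots,\mathbf v_N)$ occur, and all are invertible by (G1). Hence $\sum_j\mathbf v_j\mathbf v_j^T\asymp I$, and it suffices to prove

$$\mathbf u^TK_S\mathbf u\asymp Q(\mathbf u):=\sum_{j\le N}e^{-a_j}(\mathbf u\cdot\mathbf v_j)^2.$$

We will use that $Q(\mathbf u)\ge ce^{-a_N}\|\mathbf u\|^2$ and $a_N\le(N-1)w_{\min}$. Let $\delta=\max_i\epsilon_i$ and

$$F(\mathbf z)=\sum_{i\in S}u_ie^{\mathrm i\mathbf z\cdot(\boldsymbol\epsilon\circ\mathbf x_i)}.$$

Then $\mathbf u^TK_S\mathbf u=\|F\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$.

*Step 1: $\delta\ge\delta_0$, for any fixed $\delta_0>0$.* Applying (G1) to two-point lower sets shows that any two covariates differ in every coordinate. The points $\boldsymbol\epsilon\circ\mathbf x_i$ are therefore at mutual distance at least $c\delta$, even if some entries of $\boldsymbol\epsilon$ are zero.

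Thus $K_S$ is positive definite and continuous on $\{\boldsymbol\epsilon\in[0,\infty)^d:\delta\ge\delta_0\}$. By the Riemann–Lebesgue lemma it tends to $I$ as $\delta\to\infty$. Compactness gives $K_S\asymp I$. This argument applies to any symmetric density in place of ρ. Since $w_{\min}$ is bounded here, also $Q(\mathbf u)\asymp\|\mathbf u\|^2$.

*Step 2: $\delta<\delta_0\le e^{-1/2}$.* Now $\boldsymbol\epsilon^{2\alpha}=e^{-\mathbf w\cdot\alpha}$ and $\delta^2=e^{-w_{\min}}$. Let $D=N-1$ if $s=\infty$, and $D=\lfloor s\rfloor$ otherwise. With $\mathbf v_\alpha=(\mathbf x_i^\alpha)_{i\in S}$, Taylor expansion gives $F=P+E$, where

$$P(\mathbf z)=\sum_{|\alpha|\le D}\frac{\mathrm i^{|\alpha|}}{\alpha!}\boldsymbol\epsilon^\alpha(\mathbf u\cdot\mathbf v_\alpha)\mathbf z^\alpha,\qquad|E(\mathbf z)|\le C\|\mathbf u\|\min\{\|\delta\mathbf z\|^D,\|\delta\mathbf z\|^{D+1}\}.$$

The monomials of degree at most $D$ are linearly independent elements of $L^2(\rho)$. Hence

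$$\|P\|_\rho^2\asymp G(\mathbf u):=\sum_{|\alpha|\le D}e^{-\mathbf w\cdot\alpha}(\mathbf u\cdot\mathbf v_\alpha)^2.$$

A term of $G$ whose exponent is among the first $N$ is at most the corresponding term of $Q$. Every other term is at most $Ce^{-a_N}\|\mathbf u\|^2$. So $G\le CQ$.

Suppose $s=\infty$. A lower set of size $N$ contains only exponents of degree at most $N-1$, so $Q\le G$. Also $\|E\|_\rho^2\le C\delta^{2N}\|\mathbf u\|^2\le C\delta^2Q(\mathbf u)$. For small enough $\delta_0$, this gives $\|F\|_\rho^2\asymp Q(\mathbf u)$.

Suppose $s<\infty$. Since $D<s<D+1$, integrating the remainder bound gives $\|E\|_\rho^2\le C\delta^{2s}\|\mathbf u\|^2$. Next substitute $\mathbf z=\boldsymbol\zeta/\delta$ in $\|F\|_\rho^2$, and use

$$\delta^{-d}\rho(\boldsymbol\zeta/\delta)\ge c\,\delta^{2s}(1+\|\boldsymbol\zeta\|)^{-2s-d}.$$

Step 1, applied to $\boldsymbol\epsilon/\delta$, yields $\|F\|_\rho^2\ge c\delta^{2s}\|\mathbf u\|^2$. By the triangle inequality,

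$$\|F\|_\rho^2\asymp G(\mathbf u)+\delta^{2s}\|\mathbf u\|^2.$$

The right side is at most $CQ(\mathbf u)$, because $\delta^{2s}\le e^{-a_N}$. Conversely, a term of $Q$ either has coefficient $\delta^{2s}$, or has $|\alpha^{(j)}|<s$ and appears in $G$. So the right side is also at least $cQ(\mathbf u)$. ∎

If one length-scale is bounded above, Step 1 gives $\Sigma_S\asymp(\eta+\sigma^2)I$. Minimizing over the scalar $\eta+\sigma^2$ gives $\ell\ge m\log\|\mathbf y_S\|^2-C$ for $|S|=m$. Comparison with a clean subset then shows that $n-m$ outliers are tolerated.

## B PROOFS OF THE BREAKDOWN RESULTS

Throughout, $|S|=m$, $1\le k\le m$ and $r=m-k+1$. We begin with two observations.

First, clean subsets have bounded optimal values. By (G2), the last coefficient of $\mathbf y^0_S$ satisfies $|c_m|\ge c$. The $\lambda_j$ are non-increasing, so (3) gives $\ell\ge c/\lambda_m+m\log\lambda_m-C$. Hence there is a constant $C_1$ such that

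$$\ell(\mathbf y^0_S,\boldsymbol\theta)\ge-C_1\ \text{ for all }\boldsymbol\theta,\qquad\ell(\mathbf y_S^0,(1,\mathbf 1,1))\le C_1.\tag{4}$$

Second,

$$1\le\Phi_k\le m,\qquad\text{and}\qquad\Phi_k=m\iff k\le\kappa.\tag{5}$$

The bounds follow from the term $j=r$ and from letting $\mathbf w\to0$. If $k\le\kappa$, then $a_r\ge\bar a$ for all $\mathbf w$, so $\Phi_k(\mathbf w)\ge m+m(a_r-\bar a)\ge m$. If $k>\kappa$, some $\mathbf w$ has $a_r<\bar a$. The $a_j$ are homogeneous in $\mathbf w$, so $\Phi_k(t\mathbf w)=m+tm(a_r-\bar a)<m$ for small $t>0$.

**Lemma 2.** *There is $A_0$ with the following property. If $\mathbf y$ differs from $\mathbf y^0$ in at most $k$ entries and $A:=\|\mathbf y_S\|\ge A_0$, then for all $\boldsymbol\theta$,*

$$\ell(\mathbf y_S,\boldsymbol\theta)\ge\Phi_k\log A^2+(m-\Phi_k)\log\sigma^2-C.$$

*Proof.* The set $S$ contains $r-1$ uncontaminated indices. Restrict $\mathbf y_S=\sum_jc_j\mathbf v_j$ to them. By (G1),

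$$\max_{j<r}|c_j|\le C\big(1+\max_{j\ge r}|c_j|\big).$$

For large $A$ this forces $\max_{j\ge r}|c_j|\ge cA$. By (3), the quadratic term of $\ell$ is at least $cA^2/\lambda_r$.

Let $Y=\log(\lambda_r/\sigma^2)\ge0$. If $Y>0$, then $\log(\lambda_j/\sigma^2)=(Y+a_r-a_j)_+$, and therefore

$$\sum_{j\le m}\log(\lambda_j/\sigma^2)=Y\Phi_k(\mathbf w/Y)\ge Y\Phi_k.$$

The lower bound $Y\Phi_k$ also holds if $Y=0$. Thus

$$\ell\ge cA^2/\lambda_r+\Phi_k\log\lambda_r+(m-\Phi_k)\log\sigma^2-C.$$

Minimizing over $\lambda_r>0$ proves the claim. ∎

**Lemma 3.** *Fix $\mathbf w\in\mathbb W$ and $V\subseteq S$ with $|V|=k$. For $A\ge1$ there is a vector $\mathbf y^A$ that equals $\mathbf y^0$ outside $V$, satisfies $|y^A_i|\ge cA-C$ on $V$, and has the following property. Whenever $\log(A^2/\sigma^2)\ge1/w_{\min}$, there are η and $\mathbf l\in\mathbb W$ with*

$$\ell(\mathbf y^A_S,\boldsymbol\theta)\le\Phi_k(\mathbf w)\log A^2+(m-\Phi_k(\mathbf w))\log\sigma^2+C.$$

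*Proof.* Order the monomials by $\mathbf w$. By (G1), the first $r-1$ of them interpolate any values on $S\setminus V$ uniquely. Let $P_0$ be the interpolant of $\mathbf y^0$, and let $P_1$ be the $r$-th monomial minus its interpolant. Then $P_1$ vanishes on $S\setminus V$. By (G1) for $r$ points, it vanishes at no other covariate.

Set $y_i^A=P_0(\mathbf x_i)+AP_1(\mathbf x_i)$ for $i\in S$, and leave the remaining responses unchanged. The coefficients of $\mathbf y_S^A$ satisfy $|c_j|\le CA$ for $j\le r$, and $c_j=0$ for $j>r$.

Let $Y=\log(A^2/\sigma^2)$, $\log\mathbf l=Y\mathbf w$ and $\eta=A^2e^{Ya_r(\mathbf w)}$. In Lemma 1 we then have

$$\lambda_j=\sigma^2\exp\big(Y(1+a_r(\mathbf w)-a_j(\mathbf w))_+\big).$$

This is at least $A^2$ for $j\le r$. By (3), the quadratic term is bounded and the log-determinant is $m\log\sigma^2+Y\Phi_k(\mathbf w)+O(1)$. ∎

**Proof of Theorem 1.** Clearly $R_0<\infty$. With more than $n-m$ outliers, every subset of size $m$ contains one, so $R_k=\infty$.

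Let $1\le k\le\min\{n-m,\kappa\}$. A clean subset exists, so $\inf_{\boldsymbol\theta}\ell(\mathbf y_{\hat S},\boldsymbol\theta)\le C_1$ by (4). Since $\Phi_k=m$, Lemma 2 bounds $\|\mathbf y_{\hat S}\|$.

Let $k=\kappa+1$, let $V$ be any $k$ indices, and take $S\supseteq V$. By (5), some $\mathbf w$ has $\Phi_k(\mathbf w)<m$. For each $A$, Lemma 3 with small enough σ gives $\ell(\mathbf y_S^A,\boldsymbol\theta)<-C_1$. This strict inequality is preserved under small perturbations of the outliers. By (4), every $\hat S$ meets $V$. Letting $A\to\infty$ shows that $R_{\kappa+1}=\infty$, and $R_k$ is non-decreasing in $k$. ∎

**Proof of Theorem 3.** The comparison in (4) remains feasible for $\sigma_0\le1$. By Lemma 2, $A=\|\mathbf y_{\hat S}\|$ is either below $A_0$ or satisfies

$$\Phi_k\log A^2+(m-\Phi_k)\log\sigma_0^2\le C.$$

This is the upper bound. If $\gamma_k=0$, the limit follows, because $R_k(\sigma_0)\ge\min_S\|\mathbf y_S^0\|>0$.

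Otherwise, fix $\mathbf w$ with $\Phi_k(\mathbf w)<m$. Apply Lemma 3 with $\sigma=\sigma_0$ and $A=c_*\sigma_0^{1-m/\Phi_k(\mathbf w)}$, which is allowed for small $\sigma_0$. It gives $\ell\le\Phi_k(\mathbf w)\log c_*^2+C$, and this is below $-C_1$ for a small constant $c_*>0$. Hence $R_k(\sigma_0)\ge cA-C$. Letting $\sigma_0\to0$ and then $\Phi_k(\mathbf w)\to\Phi_k$ proves the limit. The criterion for $\gamma_k>0$ is (5).

For $s=\infty$ and $d=1$, we have $\Phi_k(w)=\sum_{j\le m}(1+(r-j)w)_+$. If $2r-1\ge m$, dropping the positive parts shows that $\Phi_k=m$. If $2r-1<m$, the first $2r-1$ terms sum to at least $2r-1$, and $\Phi_k(1/r)=2r-1$. So $\Phi_k=\min\{m,2(m-k)+1\}$. ∎

**Proof of Proposition 1.** We have $\mathbf y_S-\hat{\mathbf f}_S=\sigma^2\Sigma_S^{-1}\mathbf y_S$ and $\Sigma_S\succeq\sigma^2I$. Therefore

$$\|\mathbf y_S-\hat{\mathbf f}_S\|^2\le\sigma^2\,\mathbf y_S^T\Sigma_S^{-1}\mathbf y_S\le\sigma^2(C_0-m\log\sigma^2).$$

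The right side is bounded above over $\sigma>0$, which gives the lower bound.

For the upper bound, first note that $\|\hat{\mathbf f}_S\|\le\|\mathbf y_S\|$. For $i\notin S$, the Schur complement formula shows that $(\mathbf y_S,\hat f_i)$ has the same quadratic form under $\Sigma_{S\cup\{i\}}^{-1}$ as $\mathbf y_S$ has under $\Sigma_S^{-1}$. By (3) for both sets, the last coefficient of $(\mathbf y_S,\hat f_i)$ satisfies

$$c_{m+1}^2/\lambda_{m+1}\le C\|\mathbf y_S\|^2/\lambda_m.$$

So $|c_{m+1}|\le C\|\mathbf y_S\|$. Restricting the expansion to $S$ and using (G1) bounds the other coefficients by $C\|\mathbf y_S\|$. Hence $|\hat f_i|\le C\|\mathbf y_S\|$. ∎

**Proof of Proposition 3.** Clean subsets have positive integrated likelihood, which is finite by (4). If $k\le\kappa$, Lemma 2 bounds the integrated likelihood by $C\|\mathbf y_S\|^{-m}$ for large $\|\mathbf y_S\|$. This proves the first claim.

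For the second, take $\mathbf w=(1,m,\dots,m)$, so that $a_j=j-1$ for $j\le m$. Fix $A$, and take $\mathbf y^A$ from Lemma 3. Consider the unit cube of values of $\boldsymbol\vartheta$ centered at

$$\log\mathbf l=t\mathbf w,\qquad\log\eta=t(r-1),\qquad\log\sigma^2=-t(m-r).$$

For large $t$, the order of the first $m$ monomials is constant on this cube. On it, $\log\lambda_j=t(r-j)+O(1)$ and $\|\boldsymbol\vartheta\|_1=tmd+O(1)$. By (3), $\ell\le CA^2-tm(k-\frac{m+1}2)$ there. So the integrated likelihood of $S$ is at least

$$c(A)\exp\Big(\frac{tm}2\Big[k-\frac{m+1}2-2bd\Big]\Big)$$

for all large $t$, and hence is infinite. Every maximizer therefore contains an outlier, and we let $A\to\infty$. ∎

## C EVALUATION OF κ

**Proof of Proposition 2.** (a) The $a_j$ form an arithmetic progression.

(b) There are $(1+o(1))D^d/d!$ exponents of degree at most $D$. So the empirical distribution of $a_j/a_m$, $j\le m$, converges to the law with distribution function $v^d$ on $[0,1]$. This law is continuous and has mean $d/(d+1)$.

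(c) At most $p$ of the $a_j$ are below $s\,w_{\min}$, and all the others are at least $\bar a$. For $\mathbf w=\mathbf 1$, the stated condition gives $\bar a\ge(m-p)s/m>\lfloor s\rfloor=a_p$. ∎

**Proof of Theorem 2.** Giving an extra coordinate a weight above $a_m$ shows that $\kappa_d(m)$ is non-increasing in $d$. In particular, $\kappa_d(m)\le\lceil m/2\rceil$. It therefore suffices to treat $0<\tau<\log4$. The other cases follow by comparison with dimension $\lceil(\log m)/\tau'\rceil$, letting $\tau'\downarrow0$ or $\tau'\uparrow\log4$.

So let $q=h^{-1}(\tau)\in(0,1/2)$, and note that $d\to\infty$. From now on, constants are independent of $m$ and $d$.

*Upper bound.* Pass to a subsequence that attains the upper limit of $\kappa_d(m)/m$. Fix a small $\delta>0$, and $q'\in(q,1)$ such that $\log q'/\log(1-q')$ is irrational. This excludes only countably many $q'$.

Let $N=\binom{D+d'}{d'}$. If $D,d'\to\infty$ with $D/(D+d')\to q'$, then $\log N\sim d'h(q')$. Increasing $D$ or $d'$ by one multiplies $N$ by $1/q'+o(1)$ or $1/(1-q')+o(1)$, respectively.

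Take $D=\lfloor d'q'/(1-q')\rfloor$, with $d'$ maximal subject to $N\le m$. Then $N/m$ is bounded away from zero, and it converges along a further subsequence. The group $\mathbb Z\log q'+\mathbb Z\log(1-q')$ is dense in $\mathbb R$. Hence, after shifting $D$ and $d'$ by fixed integers, $N/m$ has a limit in $(1-q'-\delta,1-q')$.

For large $m$ we have $d'\le d$, because $h(q')>\tau$. For unit weights in dimension $d'$, symmetry among $\alpha_1,\dots,\alpha_{d'},D-|\alpha|$ gives $\Delta=ND/(d'+1)$. Thus $N+\Delta\sim N/(1-q')$, which is eventually below $m$. By (2),

$$\kappa_d(m)\le\kappa_{d'}(m)\le m-N\le(q'+\delta)m.$$

Now let $q'\downarrow q$ and $\delta\downarrow0$.

*Lower bound.* Let $\mathbf w$ attain (1), and put $u=a_m$ and $g=u-\bar a>0$. Let $\mathcal A$ consist of the first $m$ exponents, and let $\mathcal B=\{\alpha:\mathbf w\cdot\alpha<\bar a\}\subset\mathcal A$. Then $\kappa_d(m)=m-|\mathcal B|$. Suppose, for a contradiction, that along a subsequence

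$$|\mathcal B|/m\to\beta>1-q>1/2.$$

Define $M(v)=\sum_{\alpha\in\mathbb N_0^d}(v-\mathbf w\cdot\alpha)_+$, so that $M(u)=mg$. Let $b_i$ be the average of the coordinate $\alpha_i$ over $\mathcal B$.

*Step 1: bounds from lines.* If $\mathbf w\cdot\alpha\le v$ on a finite lower set $\mathcal E$, then

$$w_i\sum_{\alpha\in\mathcal E}\alpha_i\le\sum_{\alpha\in\mathcal E}(v-\mathbf w\cdot\alpha).\tag{6}$$

Indeed, if a line in direction $i$ contains $L$ points of $\mathcal E$, each of them has $v-\mathbf w\cdot\alpha\ge(L-1-\alpha_i)w_i$. Summing over each line gives (6).

Taking $\mathcal E=\mathcal A$ and $v=u$ gives $w_i\sum_{\mathcal A}\alpha_i\le mg$. Hence $b_i\le2g/w_i$ for large $m$. Summing over $i$ also gives $\bar a\le dg$, that is, $u\le(d+1)g$.

Next let $z_i=g/w_i$. A line in direction $i$ with $L\ge1$ points of $\mathcal B$ contributes to $M(u)$ at least

$$w_i\sum_{j\ge0}(z_i+L-1-j)_+\ge\frac{w_i}2(z_i+L-1)^2\ge2w_iL(z_i-1).$$

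Therefore $mz_i\ge2|\mathcal B|(z_i-1)$. Since $\beta>1/2$, all $z_i$ and all $b_i$ are bounded by a common constant.

*Step 2: a nearly geometric coordinate.* Rescaling $\mathbf w$ changes none of $\mathcal A,\mathcal B,b_i,z_i$. Choose the scale so that

$$H:=\sum_{i=1}^dh(e^{-w_i})=\log m+2\sqrt d+1.$$

Let π be the product of the geometric distributions with ratios $e^{-w_i}$. Under π, the variable $-\log\pi(\alpha)=\mathbf w\cdot\alpha+\text{const}$ has mean $H$ and variance

$$\sum_i\frac{(w_i/2)^2}{\sinh^2(w_i/2)}\le d.$$

By Chebyshev's inequality, the set on which $e^{-4\sqrt d-1}/m\le\pi(\alpha)\le1/(em)$ has probability at least $3/4$. It therefore has more than $m$ elements. Since $\mathcal A$ consists of $m$ most probable points, $\pi\ge e^{-4\sqrt d-1}/m$ on $\mathcal A$.

Let μ be uniform on $\mathcal B$, and let $\mu'(\alpha)=(u-\mathbf w\cdot\alpha)_+/(mg)$. Both are probability distributions on $\mathcal A$ with point masses at most $(d+1)/m$. So both have Kullback–Leibler divergence $O(\sqrt d)$ from π. Because π is a product, the divergences of the $d$ marginals sum to at most the joint divergence. Call a coordinate *good* if both of its marginal divergences are at most $d^{-1/4}$. All but $O(d^{3/4})$ coordinates are good.

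Entropy is subadditive, and the geometric distribution maximizes entropy on $\mathbb N_0$ for a given mean. Thus

$$(\tau+o(1))d=\log|\mathcal B|\le\sum_{i=1}^dh\Big(\frac{b_i}{1+b_i}\Big).$$

The summands are bounded by Step 1, so the coordinates that are not good contribute $o(d)$. Hence some good coordinate $i$ satisfies $b_i/(1+b_i)\ge q-o(1)$.

*Step 3: passage to the limit.* For this coordinate, pass to a subsequence with $b_i\to b$, $z_i\to z$ and $e^{-w_i}\to q_*$. Then $\bar q:=b/(1+b)\ge q$ and $z\ge b/2>0$. By Pinsker's inequality, for each fixed $j\ge0$,

$$\mu(\alpha_i\ge j)\to q_*^j,\qquad\mu'(\alpha_i\ge j)\to q_*^j.$$

Fatou's lemma gives $b\ge\sum_{j\ge1}q_*^j$, so $q_*\le\bar q$.

Write $z=j+\xi$ with an integer $j\ge0$ and $\xi\in(0,1]$. Shifting coordinate $i$ by $j$, and then applying (6) to $\mathcal B$ with $v=\bar a$, we obtain

$$mg\,\mu'(\alpha_i\ge j)=M(u-jw_i)\ge\sum_{\alpha\in\mathcal B}(u-jw_i-\mathbf w\cdot\alpha)\ge|\mathcal B|\,(g-jw_i+b_iw_i).$$

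Dividing by $mw_i$ and taking limits yields

$$\beta\le\bar q^{\,j}\,\frac{j+\xi}{b+\xi}.$$

The right side is monotone in $\xi\in[0,1]$. Its endpoint values are $j\bar q^{\,j-1}(1-\bar q)$ and $(j+1)\bar q^{\,j}(1-\bar q)$. Hence

$$\beta\le\max_{J\ge1}J\bar q^{\,J-1}(1-\bar q).$$

For $J=1$ the value is $1-\bar q\le1-q$. For integers $J\ge2$ it is at most $(1-1/J)^{J-1}\le1/2$. This contradicts $\beta>1-q$. ∎
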